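\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\Wr}{\mathrm{Wr}}
\newcommand{\mft}{\mathfrak{t}}
\newcommand{\mfs}{\mathfrak{s}}
\newcommand{\ul}{\underline}

\title{The Partition Function of Multicomponent Log-Gases\\ as an Ordered Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Wolff and Wells for the partition function of a one-dimensional log-gas with any number of even and odd species. As in their theorem, each charge times $\sqrt{\beta}$ is a positive integer and the integrals in the formula are assumed to converge absolutely. When the particles are listed from left to right, the partition function becomes the top coefficient of an ordered exponential in the exterior algebra. We evaluate this exponential by one differentiation, using that even forms are central and odd forms square to zero. The result is a single Berezin integral, valid for both parities of the total charge.
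\end{abstract}

\noindent\textbf{Keywords:} Partition function, Berezin integral, Hyperpfaffian, Grand canonical ensemble, Ordered exponential

\section{Introduction}
\label{sec:intro}

Consider finitely many positive charges on the real line, repelling one another logarithmically and held in place by an external field, at inverse temperature $\beta$. Particles of equal charge make up a \emph{species} and cannot be told apart. Two ensembles are of interest:
\begin{enumerate}
\item the \emph{Canonical Ensemble}, where the size of every species is prescribed;
\item the \emph{Isocharge Grand Canonical Ensemble}, where only the total charge is prescribed.
\end{enumerate}
Assume that each charge, after multiplication by $\sqrt\beta$, is an integer. Wolff and Wells \cite[Theorems 3.1--3.3]{WW} proved that the partition function of the second ensemble is then the Berezin integral of the exponential of a form whose coefficients are single and double integrals of Wronskians, provided these integrals converge.

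We reprove their theorem in full, in three steps. The confluent Vandermonde identity writes the Boltzmann factor of particles listed from left to right as a wedge product, with one factor per particle and no signs. Summing over the species of each particle turns the partition function into the ordered exponential of a single form $a(x)$. Finally, the claimed answer satisfies $F'=F\wedge a$, the equation that characterizes this ordered exponential. The whole proof is in Sections \ref{sec:lemmas}--\ref{sec:isocharge} and relies only on linear algebra and calculus. Section \ref{sec:circular} adapts it to the circle.

\subsection{Historical context}

For a single species at $\beta=1$ or $4$, the partition function is a Pfaffian by the integral identities of de Bruijn \cite{deBruijn}. Luque and Thibon \cite{LT} derived these identities from the shuffle algebra and extended them to Hyperpfaffians. Sinclair gave Hyperpfaffian formulas for every square integer $\beta$ \cite{Sinclair1}. He then treated several species, with even total charge and at most one odd species \cite{Sinclair2}, using the Laplace expansion and a Pfaffian identity for products of signs.

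Wolff and Wells removed both restrictions, and theirs is the only proof of the general case that we know. It orders the even and the odd particles separately, factors permutations into three special types, expands the determinant in an exterior algebra over a shuffle algebra, and applies Chen's lemma. The Canonical Ensemble is handled in four cases, and the results are then resummed by a multinomial count. We need none of these steps. The saving comes from ordering \emph{all} the particles together, and summing over species \emph{before} evaluating any integral.

\subsection{Ordered exponentials}

The tools we use have a long history. Lemma \ref{lem:vdm} is classical \cite{Meray}; we include a standard proof. It is also the starting point of \cite{Sinclair1,Sinclair2,WW}, and the representation of a particle by a wedge of derivatives appears, for one species, in \cite{Sinclair3}.

Lemma \ref{lem:exp} can be read as saying that the Magnus expansion \cite{Magnus} stops at its second term in an exterior algebra. Its closest precedent is the observation of Luque and Thibon \cite[(24)--(26), (71)]{LT} that the Hausdorff series of a product of exponentials of $1$-forms stops in degree two. For $1$-forms the lemma is a generating function for de Bruijn's identity, which also appears in the theory of path signatures \cite{DR,CDS}. Our contribution is to apply this principle to a form of mixed degree and parity that carries all the species at once, with a direct verification that does not depend on the degrees.

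\subsection{The multicomponent setup}
\label{sec:setup}

Let the species have charges $q_1,\dots,q_J$, let $U$ be the potential, and put
\[
L_j=\sqrt{\beta}\,q_j,\qquad w_j(x)=e^{-\beta q_jU(x)},\qquad d\mu_j(x)=w_j(x)\,dx .
\]
We assume that every $L_j$ is a positive integer, and from now on call $L_j$ the charge. The proof allows the $w_j$ to be any non-negative measurable functions. Number the species so that $L_1,\dots,L_r$ are even and $L_{r+1},\dots,L_J$ are odd, where $0\le r\le J$.

For a population vector $\vec M=(M_1,\dots,M_J)$ of non-negative integers, let $K=M_1+\dots+M_J$. Fix any word $(s_1,\dots,s_K)$ in which each letter $j$ occurs $M_j$ times. The canonical partition function is
\begin{equation}\label{eq:ZM}
Z_{\vec M}=\frac{1}{M_1!\cdots M_J!}\int_{\R^K}\prod_{n=1}^K w_{s_n}(y_n)\prod_{m<n}|y_n-y_m|^{L_{s_m}L_{s_n}}\,dy .
\end{equation}
For total charge $N\ge1$ and fugacities $z_1,\dots,z_J$, the isocharge partition function is
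\[
Z_N=\sum_{\vec L\cdot\vec M=N}z_1^{M_1}\cdots z_J^{M_J}\,Z_{\vec M}.
\]

\section{Preliminary definitions}

We keep the notation of \cite{Sinclair2,WW}. Thus $\mft:\ul L\nearrow\ul N$ is an increasing map from $\{1,\dots,L\}$ to $\{1,\dots,N\}$. We also write $\Delta_K=\{x\in\R^K:x_1<\dots<x_K\}$.

\subsection{Wronskians}

Fix polynomials $p_1,\dots,p_N$, with $p_n$ monic of degree $n-1$. Put $D^l=\frac1{l!}\frac{d^l}{dx^l}$ and
\[
\Wr(\vec p_\mft,x)=\det\left[D^{l-1}p_{\mft(k)}(x)\right]_{k,l=1}^L .
\]
Let $\ep_1,\dots,\ep_N$ be the standard basis of $\C^N$, and let $\ep_\mft=\ep_{\mft(1)}\wedge\dots\wedge\ep_{\mft(L)}$. The coordinates of a wedge of vectors are the maximal minors of the matrix they form. So, with $v(x)=\sum_n p_n(x)\ep_n$,
\begin{equation}\label{eq:omega}
\omega_L(x):=v(x)\wedge D^1v(x)\wedge\dots\wedge D^{L-1}v(x)=\sum_{\mft:\ul L\nearrow\ul N}\Wr(\vec p_\mft,x)\,\ep_\mft .
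\end{equation}

\subsection{The Berezin integral}

For $\omega\in\bigwedge(\C^N)$, the Berezin integral $\int\omega\,d\ep_\vol$ is the coefficient of $\ep_\vol=\ep_1\wedge\dots\wedge\ep_N$ in $\omega$. The subscript $\vol_k$ refers to the same operation in $\bigwedge(\C^{N+k})$. Ordinary integrals and derivatives of forms are taken coefficient by coefficient.

\subsection{Exponentials of forms}

A form is \emph{even} (\emph{odd}) if all its homogeneous components have even (odd) degree. Even forms commute with all forms. Odd forms anticommute with each other, and so square to zero.

If $\omega$ has no component of degree $0$, then $\exp(\omega)=\sum_m\omega^{\wedge m}/m!$ is a finite sum, and we put
\[
\BE_\vol(\omega)=\int\exp(\omega)\,d\ep_\vol .
\]
When $\omega$ is homogeneous of even degree, this is the Hyperpfaffian $\PF(\omega)$. If $\Phi$ is even and $\Theta\wedge\Theta=0$, then
\begin{equation}\label{eq:split}
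\exp(\Phi+\Theta)=\exp(\Phi)\wedge(1+\Theta).
\end{equation}

\section{Statement of results}
\label{sec:results}

Our standing assumption is that
\begin{equation}\label{eq:hyp}
\Wr(\vec p_\mft,\cdot\,)\in L^1(\mu_j)\quad\text{for all $j$ and all }\mft:\ul{L_j}\nearrow\ul N .
\end{equation}
This says exactly that the integrals below converge absolutely. (Appendix \ref{sec:appendix} shows that it suffices to assume that the $Z_{\vec M}$ are finite.) The forms of \cite{WW} are
\begin{align*}
\gamma_j&=\sum_{\mft:\ul{L_j}\nearrow\ul N}\int_\R\Wr(\vec p_\mft,x)\,d\mu_j(x)\;\ep_\mft,\\
\eta_{j,k}&=\sum_{\mft:\ul{L_j}\nearrow\ul N}\ \sum_{\mfs:\ul{L_k}\nearrow\ul N}\iint_{x<y}\Wr(\vec p_\mft,x)\Wr(\vec p_\mfs,y)\,d\mu_j(x)\,d\mu_k(y)\;\ep_\mft\wedge\ep_\mfs .
\end{align*}
In terms of $a_j(x)=w_j(x)\,\omega_{L_j}(x)$, they read
\begin{equation}\label{eq:forms}
\gamma_j=\int_\R a_j(x)\,dx,\qquad \eta_{j,k}=\iint_{x<y}a_j(x)\wedge a_k(y)\,dx\,dy .
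\end{equation}
Collect them into an even form and an odd form:
\begin{equation}\label{eq:PhiPsi}
\Phi=\sum_{j\le r}z_j\gamma_j+\sum_{j,k>r}z_jz_k\,\eta_{j,k},\qquad \Psi=\sum_{j>r}z_j\gamma_j .
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:hyp}. For $N$ of either parity,
\[
Z_N=\int\exp(\Phi)\wedge(1+\Psi)\,d\ep_\vol=\BE_\vol(\Phi+\Psi).
\]
\end{thm}

The case $r=J$, where $\Psi=0$, is Theorem 3.1 of \cite{WW}, which is due to Sinclair. Separating the two parities gives their Theorems 3.2 and 3.3.

\begin{thm}[Wolff--Wells]\label{thm:WW}
Assume \eqref{eq:hyp}. Then
\[
Z_N=\begin{cases}\BE_\vol(\Phi)&\text{if $N$ is even,}\\[2pt]
\BE_{\vol_1}(\Phi+\Psi\wedge\ep_{N+1})&\text{if $N$ is odd.}\end{cases}
\]
\end{thm}

\begin{cor}[Sinclair \cite{Sinclair1}]
Assume \eqref{eq:hyp}, and let there be a single species, with $M$ particles of charge $L$ and $N=LM$. Put $\xi_L=\ep_{N+1}\wedge\dots\wedge\ep_{N+L}$. The canonical partition function equals
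\begin{enumerate}
\item $\PF(\gamma_1)$ if $L$ is even;
\item $\PF(\eta_{1,1})$ if $L$ is odd and $M$ is even;
\item $\PF(\eta_{1,1}+\gamma_1\wedge\xi_L)$, taken in dimension $N+L$, if $L$ and $M$ are odd.
\end{enumerate}
\end{cor}

\subsection{Generalized de Bruijn identities}

The same calculation applies to other determinants. For each $j$, let $B_j(x)$ be an $N\times L_j$ matrix whose $L_j\times L_j$ minors are integrable on $\R$. Take $a_j(x)$ to be the wedge of its columns, and define $\Phi$ and $\Psi$ by \eqref{eq:forms} and \eqref{eq:PhiPsi}.

\begin{thm}\label{thm:debruijn}
With these definitions,
\[
\sum_{K\ge1}\ \sum_{L_{j_1}+\dots+L_{j_K}=N}z_{j_1}\cdots z_{j_K}\int_{\Delta_K}\det\left[B_{j_1}(x_1)\ \cdots\ B_{j_K}(x_K)\right]dx=\BE_\vol(\Phi+\Psi).
\]
\end{thm}

For $J=1$ this is the Hyperpfaffian version of de Bruijn's identities. For distinct blocks, the sum over their orders is needed. Theorem 3.4 of \cite{WW} (arXiv version) states a formula for a single order, and that formula fails in general. Take two blocks of width $2$ forming the matrix $\mathrm{diag}(f(x_1),f(x_1),h(x_2),h(x_2))$, where $f$ and $h$ are the indicator functions of $[0,1]$ and $[1,2]$. The integral of the determinant over $\Delta_2$ is $1$, while the formula gives $\frac1{2!}\int\gamma_1\wedge\gamma_2\,d\ep_\vol=\frac12$. This does not affect the truth of their partition function theorems, which we prove independently.

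\section{Algebraic lemmas}
\label{sec:lemmas}

\subsection{Confluent Vandermonde determinant}

\begin{lem}\label{lem:vdm}
If $\ell_1,\dots,\ell_K$ are positive integers with sum $N$, and $x_1,\dots,x_K\in\C$, then
\[
\int\omega_{\ell_1}(x_1)\wedge\dots\wedge\omega_{\ell_K}(x_K)\,d\ep_\vol=\prod_{m<n}(x_n-x_m)^{\ell_m\ell_n}.
\]
\end{lem}

\begin{proof}
The left side is the determinant with columns $D^lv(x_n)$, where the pairs $(n,l)$ with $0\le l<\ell_n$ are ordered lexicographically. Any two choices of $p_1,\dots,p_N$ differ by a unitriangular matrix and give the same determinant. We may therefore use the monic polynomials
\[
P_{n,l}(t)=(t-x_n)^l\prod_{m<n}(t-x_m)^{\ell_m},
\]
whose degrees, in the same order, are $0,1,\dots,N-1$. If $(n',l')$ precedes $(n,l)$, then $P_{n,l}$ vanishes to order greater than $l'$ at $x_{n'}$, so the matrix is triangular. Its diagonal entries are $D^lP_{n,l}(x_n)=\prod_{m<n}(x_n-x_m)^{\ell_m}$, and there are $\ell_n$ of these for each $n$.
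\end{proof}

\subsection{The ordered exponential}

\begin{lem}\label{lem:exp}
Let $a:\R\to\bigwedge(\C^N)$ be integrable, with no component of degree $0$. Write $a=b+c$ with $b$ even and $c$ odd. Then
\[
1+\sum_{K=1}^N\int_{\Delta_K}a(x_1)\wedge\dots\wedge a(x_K)\,dx
=\exp\left(\int_\R b+\iint_{x<y}c(x)\wedge c(y)\,dx\,dy\right)\wedge\left(1+\int_\R c\right).
\]
\end{lem}

\begin{proof}
We omit the wedge signs. Put
\[
\psi(t)=\int_{-\infty}^t c,\qquad \varphi(t)=\int_{-\infty}^t(b+\psi c),\qquad F=\exp(\varphi)\,(1+\psi).
\]
Then $F(-\infty)=1$, and $F(+\infty)$ is the right side of the lemma. The coefficients of $\psi$ and $\varphi$ are bounded and absolutely continuous, and so are those of $F$, which are polynomials in them. Since $\varphi$ and $\varphi'$ are even, they are central. Since $\psi$ is odd, $\psi^2=0$. Hence, almost everywhere,
\[
F'=\exp(\varphi)\big[(1+\psi)(b+\psi c)+c\big]=\exp(\varphi)\,(1+\psi)(b+c)=Fa .
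\]
Thus $F(t)=1+\int_{-\infty}^tF(x)a(x)\,dx$. Substitute this equation into itself $N$ times and let $t\to+\infty$. We obtain the left side of the lemma plus the remainder
\[
\int_{\Delta_{N+1}}F(x_1)\,a(x_1)\cdots a(x_{N+1})\,dx .
\]
The remainder vanishes, because every term of its integrand has degree greater than $N$.
\end{proof}

\section{Canonical ensemble}
\label{sec:canonical}

\begin{lem}\label{lem:sort}
If $\vec L\cdot\vec M=N$, then
\[
Z_{\vec M}=\sum_{(j_1,\dots,j_K)}\int_{\Delta_K}\left(\int a_{j_1}(x_1)\wedge\dots\wedge a_{j_K}(x_K)\,d\ep_\vol\right)dx,
\]
where the sum is over all words in which each letter $j$ occurs $M_j$ times.
\end{lem}

\begin{proof}
Up to a null set, the domain in \eqref{eq:ZM} splits into $K!$ regions according to the order of the particles. In each region, rename the positions $x_1<\dots<x_K$ and let $j_n$ be the species of the particle at $x_n$. The integrand becomes
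\begin{equation}\label{eq:boltz}
\prod_nw_{j_n}(x_n)\prod_{m<n}(x_n-x_m)^{L_{j_m}L_{j_n}}=\int a_{j_1}(x_1)\wedge\dots\wedge a_{j_K}(x_K)\,d\ep_\vol,
\end{equation}
by Lemma \ref{lem:vdm}. Each word arises from exactly $M_1!\cdots M_J!$ regions, which cancels the denominator in \eqref{eq:ZM}.
\end{proof}

\section{Isocharge grand canonical ensemble}
\label{sec:isocharge}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $a=\sum_jz_ja_j$, which is integrable by \eqref{eq:hyp}. Multiply Lemma \ref{lem:sort} by $z_1^{M_1}\cdots z_J^{M_J}=z_{j_1}\cdots z_{j_K}$ and sum over $\vec M$. Every word of total charge $N$ appears once. Words of any other total charge have no component in degree $N$, so we may include them as well. This gives
\begin{equation}\label{eq:ordered}
Z_N=\int\left(\sum_{K=1}^N\int_{\Delta_K}a(x_1)\wedge\dots\wedge a(x_K)\,dx\right)d\ep_\vol .
\end{equation}
The even and odd parts of $a$ are $b=\sum_{j\le r}z_ja_j$ and $c=\sum_{j>r}z_ja_j$. By \eqref{eq:forms} and Lemma \ref{lem:exp}, the form in parentheses is $\exp(\Phi)\wedge(1+\Psi)-1$. The constant $-1$ has Berezin integral zero, and $\exp(\Phi)\wedge(1+\Psi)=\exp(\Phi+\Psi)$ by \eqref{eq:split}.
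\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:WW}]
The form $\exp(\Phi)$ is even and $\exp(\Phi)\wedge\Psi$ is odd. If $N$ is even, only the first contributes in Theorem \ref{thm:main}. If $N$ is odd, only the second does, and its coefficient of $\ep_\vol$ is the coefficient of $\ep_\vol\wedge\ep_{N+1}$ in
\[
\exp(\Phi)\wedge(1+\Psi\wedge\ep_{N+1})=\exp(\Phi+\Psi\wedge\ep_{N+1}).\qedhere
\]
\end{proof}

The Corollary is the case $J=1$, $z_1=1$, with $\xi_L$ in place of $\ep_{N+1}$ in the last display. Theorem \ref{thm:debruijn} has already been proved, since its left side is the right side of \eqref{eq:ordered} for the forms $a_j$ defined there.

A closed form for $Z_{\vec M}$ follows by taking the coefficient of $z_1^{M_1}\cdots z_J^{M_J}$ in Theorem \ref{thm:main}. Let $n=\sum_{j>r}M_j$ and $m=\lfloor n/2\rfloor$. Then
\[
Z_{\vec M}=\int\bigwedge_{j\le r}\frac{\gamma_j^{\wedge M_j}}{M_j!}\wedge\frac1{m!}\sum_{(k_1,\dots,k_n)}\eta_{k_1,k_2}\wedge\dots\wedge\eta_{k_{2m-1},k_{2m}}\wedge\gamma_{k_n}\,d\ep_\vol,
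\]
where the sum is over words containing each letter $j>r$ exactly $M_j$ times, and $\gamma_{k_n}$ is omitted if $n$ is even. For odd $n$, this corrects the denominator $(m+1)!$ in \cite[Lemma 5.3]{WW}.

\section{Circular ensembles}
\label{sec:circular}

Now place the particles at points $e^{ix}$ with $0\le x<2\pi$. That is, integrate over $[0,2\pi)^K$ in \eqref{eq:ZM}, drop the weights, and replace $|y_n-y_m|$ by $|e^{iy_n}-e^{iy_m}|$. Put $u(x)=e^{-i\pi/4-ix/2}$. For $0\le x<y<2\pi$,
\[
|e^{iy}-e^{ix}|=2\sin\frac{y-x}{2}=u(x)u(y)\,(e^{iy}-e^{ix}).
\]
In the product over all pairs, a particle of charge $L_j$ at angle $x$ collects $u(x)$ to the power $L_j(N-L_j)$. By Lemma \ref{lem:vdm}, the Boltzmann factor of an ordered configuration is therefore the right side of \eqref{eq:boltz}, with
\[
a_j(x)=u(x)^{L_j(N-L_j)}\,\omega_{L_j}(e^{ix})\quad\text{for }0\le x<2\pi,
\]
and $a_j=0$ elsewhere. These forms are integrable, and the rest of the proof is unchanged. So Theorems \ref{thm:main} and \ref{thm:WW} hold on the circle, with $\gamma_j$ and $\eta_{j,k}$ given by \eqref{eq:forms}. This is the result of \cite[Section 7]{WW}.

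\appendix

\section{Appendix}
\label{sec:appendix}

The hypothesis stated in \cite{WW} is that the $Z_{\vec M}$ are finite, the convergence of $\gamma_j$ and $\eta_{j,k}$ being implicit. We check that their hypothesis suffices. Let the weights be positive, as they are for a real-valued potential, and let $Z_{\vec M}<\infty$ whenever $\vec L\cdot\vec M=N$. A species that occurs in no such $\vec M$ contributes to neither side of Theorems \ref{thm:main} and \ref{thm:WW}, and may be deleted.

Suppose then that $M_j\ge1$ for some such $\vec M$, and put $d=L_j(N-L_j)$. By Fubini's Theorem, the integral in \eqref{eq:ZM} over one particle of species $j$ is finite for almost every placement of the other particles. Choose two such placements with no position in common. They give polynomials $P,Q\in L^1(\mu_j)$ of degree $d$ with no common zero. Since $|P|+|Q|$ is at least a positive multiple of $(1+|x|)^d$, every polynomial of degree at most $d$ lies in $L^1(\mu_j)$. Each Wronskian in \eqref{eq:hyp} has degree at most $\sum_{k=1}^{L_j}(\mft(k)-k)\le d$, so \eqref{eq:hyp} holds.

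\begin{thebibliography}{99}

\bibitem{deBruijn} N.~G. de Bruijn, On some multiple integrals involving determinants, \emph{J. Indian Math. Soc. (N.S.)} \textbf{19} (1955), 133--151.

\bibitem{CDS} L. Colmenarejo, J. Diehl and M.-S. Sorea, A quadratic identity in the shuffle algebra and an alternative proof for de Bruijn's formula, arXiv:2003.01574.

\bibitem{DR} J. Diehl and J. Reizenstein, Invariants of multidimensional time series based on their iterated-integral signature, arXiv:1801.06104.

\bibitem{LT} J.-G. Luque and J.-Y. Thibon, Pfaffian and hafnian identities in shuffle algebras, \emph{Adv. in Appl. Math.} \textbf{29} (2002), 620--646; arXiv:math/0204026.

\bibitem{Magnus} W. Magnus, On the exponential solution of differential equations for a linear operator, \emph{Comm. Pure Appl. Math.} \textbf{7} (1954), 649--673.

\bibitem{Meray} C. M\'eray, Sur un d\'eterminant dont celui de Vandermonde n'est qu'un cas particulier, \emph{Rev. Math. Sp\'eciales} \textbf{9} (1899), 217--219.

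\bibitem{Sinclair1} C.~D. Sinclair, Ensemble averages when $\beta$ is a square integer, arXiv:1008.4362.

\bibitem{Sinclair2} C.~D. Sinclair, The partition function of multicomponent log-gases, arXiv:1201.0223.

\bibitem{Sinclair3} C.~D. Sinclair, The Hirota identity for hyperpfaffian $\tau$-functions in charge-$L$ ensembles, arXiv:2603.25866.

\bibitem{WW} E.~D. Wolff and J.~M. Wells, The partition function of log-gases with multiple odd charges, arXiv:2105.14378.

\end{thebibliography}

\end{document}
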